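# Optimal finite observers for one-clock timed automata beyond reinitialized observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline state estimation for partially observable timed automata with one clock. Finite observers are known when every observable transition resets the clock. We require this only on cycles that can shift the clock by a non-integer amount and contain no event that always resets it. Under this assumption, it is undecidable whether a finite observer can return the exact estimate. We prove that an *optimal* finite observer can nevertheless be computed. It has finitely many states and periodic clocks, never omits a possible state, and confuses a set of states only if every such observer does. The existence of a finite diagnoser is therefore decidable in this class, with no bound on its states, clocks or granularity. If all guards are open, or all guards and resets are closed, the same conclusions hold with no assumption on cycles.

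## 1. Introduction

The observer of a logical *discrete event system* (DES) is a finite automaton, built offline, from which diagnosers and many verification procedures are derived. For timed DES, observers are available only in special cases, such as constant firing times [2] or resets at integer instants [3]. Gao, Lefebvre, Seatzu, Li and Giua [1] treat one-clock automata under the assumption of *reinitialized observations* (RO): every observable transition resets the clock. They point out that the information to be stored can otherwise grow without bound, and they list diagnosis as future work.

For general *timed automata* [4], estimates can be computed online with unbounded memory [5], [6]. Whether a deterministic timed automaton can replace a given one is undecidable [7], already for one clock [8]. A diagnoser, however, does not need the exact estimate. Bouyer, Chevalier and D'Souza [9] decide whether a deterministic diagnoser exists when its clocks and constants are fixed. Clemente, Lasota and Piórkowski [10] solve the related separability problem with only the number of clocks fixed. Without that bound, separability is reported as open in [11], including for one-clock automata.

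This paper determines what finite memory can achieve when its size is not fixed in advance. We weaken RO to a condition on cycles, called Assumption RC. It covers all automata satisfying RO and all acyclic automata. It also covers plants driven by a hidden periodic tick whose offset is unknown and may jump a bounded number of times. Under RC we compute an optimal finite observer and decide whether a finite diagnoser exists (Theorem 1), although the existence of an exact finite observer is undecidable (Theorem 3). For open guards, and for the closed intervals used in [1], RC is not needed (Theorem 2). Our observers may use periodic clocks, which the separators of [10] do not have. The unrestricted one-clock case is not settled.

We first show that the unavoidable loss of information is generated by one rule: hypotheses that alternate arbitrarily often along the clock axis can no longer be kept apart. This rule has infinitely many premises, and its applications can be nested without bound. The main step is a probabilistic normalization of derivations, which yields finite certificates. The word encoding of clock values follows [12], and invariance under time changes is used as in [8]. The construction of separators from invariants appears in [13].

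Sections 2 and 3 give the background and state the problem. Section 4 introduces patterns, and Section 5 relates their invariants to observers. Section 6 computes the least invariant. Section 7 proves the three theorems, and Section 8 concludes.

## 2. Background

All intervals are subsets of $\mathbb R_{\ge0}$ with endpoints in $\mathbb N\cup\{\infty\}$. They need not be closed.

**Definition 1.** A *timed finite automaton* (TFA) is a tuple $G=(X,E,\Delta,\Gamma,Reset,X_0)$. Here $X$ is a finite set of discrete states, $\emptyset\ne X_0\subseteq X$, and $E=E_o\,\dot\cup\,E_{uo}$ is a finite set of observable and unobservable events. Each of the finitely many transitions $\delta\in\Delta$ has a source, an event, a target and a guard interval $\Gamma(\delta)$. The value $Reset(\delta)$ is either $id$ or a nonempty interval. □

A *timed state* is a pair $(x,\theta)\in X\times\mathbb R_{\ge0}$. Runs start at time $0$ in $X_0\times\{0\}$, and $\theta$ grows with time. A transition $\delta$ may occur when $\theta\in\Gamma(\delta)$. It keeps $\theta$ if $Reset(\delta)=id$, and otherwise *resets* it to any value in $Reset(\delta)$. Fix an integer $c$ larger than all finite endpoints. We identify clock values $\ge c$ that differ by an integer.

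Let $\sigma=(e_1,t_1)\cdots(e_n,t_n)$ be a timed word over $E_o$, with $t_n=0$ for the empty word $\lambda$. For $t\ge t_n$, the *estimate* $\mathcal X(\sigma,t)$ is the set of discrete states reached at time $t$ by runs with observable part $\sigma$. The observation $(\sigma,t)$ is *feasible* if this set is nonempty.

First-order properties of finite words define effectively regular languages. We also use the following fact.

**(H)** A language closed under deleting letters is regular. In every infinite sequence of such languages over a fixed alphabet, some language is contained in a later one.

Indeed, these languages are the finite unions of products of factors $\{a,\varepsilon\}$ and $B^*$ [15], and the second claim follows by applying Higman's lemma [14] twice.

## 3. Problem Statement

**Definition 2.** A *finite observer* $O$ has a finite set of states, an initial state, a granularity $d\in\mathbb N_{>0}$, and a finite set $Y$ of clocks started at time $0$. Let $Z$ be the set of clocks whose current value is a multiple of $1/d$. The observer receives $(\mathit{tick},Z)$ at every positive instant with $Z\neq\emptyset$, and $(e,Z)$ at every observed event $e$. A tick precedes simultaneous events. On each input, the observer deterministically changes state and restarts some clocks. Its output $O(\sigma,t)\subseteq X$ is a function of its state and of $Z$ at time $t$. □

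By counting ticks, a finite observer can simulate any deterministic timed automaton with rational constants. It can also measure time modulo a period, which unobservable cycles make necessary even under RO.

**Definition 3.** A finite observer is *sound* if $O(\sigma,t)\supseteq\mathcal X(\sigma,t)$ for all $(\sigma,t)$, and *exact* if equality always holds. It is *optimal* if it is sound and, for every sound finite observer $O'$, each of its outputs is contained in the output of $O'$ on some feasible observation.

Given disjoint sets $X_N,X_F\subseteq X$, a *finite diagnoser* is a machine as in Definition 2 with outputs in $\{0,1\}$. It must output $1$ whenever the estimate meets $X_F$, and $0$ whenever it meets $X_N$. □

States outside $X_N\cup X_F$ can represent faults that need not yet be announced.

A reset is *synchronous* if both $\Gamma(\delta)$ and $Reset(\delta)$ are single integers, and *asynchronous* otherwise. An observable event is *reinitializing* if all its transitions reset the clock. Cycles need not be simple.

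**Assumption RC (reinitialized cycles).** If a cycle of $G$ contains an asynchronous reset and no reinitializing event, then all its observable transitions reset the clock. □

Our aim is to compute an optimal finite observer and to decide whether a finite diagnoser exists.

**Example 1.** An unobservable transition with guard $[0,0]$ and reset $[0,1]$ leads from the initial state $x_0$ to $x_1$. Each of $x_1,x_a,x_b$ has an unobservable *tick loop* with guard $[1,1]$ and reset $[0,0]$. Each also has loops labelled $a$ and $b$ with guard $(0,1)$. The transitions
$$x_1\xrightarrow{a}x_a,\qquad x_1\xrightarrow{b}x_b,\qquad x_a\xrightarrow{f}x_N,\qquad x_b\xrightarrow{f}x_F$$
have guard $[0,0]$. The events $a,b,f$ are observable and never reset the clock, so RC holds and RO fails.

A run reaches $x_N$ or $x_F$ only if exactly one earlier event lies at an integer distance from $f$, and that event determines which. Thus no estimate contains both states. Example 2 will show that no finite diagnoser separates them. □

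## 4. Patterns

Let $G^-$ be the graph of $G$ without the transitions labelled by reinitializing events. A transition *lies in* a strongly connected component of $G^-$ if it is an edge of that component.

An observable transition is *fresh* if it resets the clock and either carries a reinitializing event or lies in a component containing an asynchronous reset. For each $x\in X_0$ we add a fresh *start transition* into $x$, with reset $[0,0]$, regarded as taken at time $0$. A *phase* is a point of the circle $\mathbb R/\mathbb Z$.

**Definition 4.** A *token* is a pair $(q,\varphi)$ of a label and a phase. The finite set $Q$ of labels has two kinds of elements.

- A fresh transition $\delta$ with target $x$. The token stands for all $(x,\theta)$ with $\theta\in Reset(\delta)$, whatever its phase.
- A pair $(\delta,n)$, where $\delta$ is observable, is not fresh and has target $x$, and $n\in\{0,\dots,c\}$. At time $t$ the token stands for $(x,\,n+\operatorname{frac}(t-\varphi))$.

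A *step* is a triple $(t,t',e)$ with real $t\le t'$ and $e\in E_o$. It is *ordinary* if $e$ is not reinitializing.

A token $a$ is a *parent* of a token $b$ for this step if some run leads from a timed state of $a$ at time $t$ to one of $b$ at time $t'$. The run must consist of unobservable transitions followed, at time $t'$, by the transition of $b$, labelled $e$. If the transitions of $a$ and $b$ are both fresh and lie in the same component, we also require equal phases. □

Let $T(\lambda)$ consist of all tokens labelled by start transitions. Let $T(\sigma(e,t'))$ consist of the tokens with a parent in $T(\sigma)$ for the step $(t_n,t',e)$. By induction, a fresh label occurs in $T(\sigma)$ at all phases or at none, so the last requirement of Definition 4 loses nothing. Hence $T(\sigma)$ stands for exactly the timed states possible immediately after $\sigma$.

A *time change* is an increasing bijection $\pi$ of $\mathbb R$ with $\pi(t+1)=\pi(t)+1$. It acts on phases, tokens and steps.

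**Lemma 1.** *Time changes preserve parenthood. Whether $(q,\varphi)$ is a parent of $(q',\varphi')$ for $(t,t',e)$ depends only on $q,q',e$, on $\lfloor t'-t\rfloor$, and on the cyclic order, with equalities, of $\varphi,\varphi',t,t'$ modulo $1$. This dependence is computable and effectively ultimately periodic in $\lfloor t'-t\rfloor$. The same holds for the discrete states unobservably reachable at time $t'$ from a token at time $t$.*

*Proof.* Describe a run by its transition times and clock origins $t-\theta$. Guards and resets compare differences of these numbers with integers, and time changes preserve such comparisons. This gives the first two claims. Each individual case is decided by the region construction [4], [16].

The relation "unobservable evolution for one time unit from time $t$" and its powers are invariant under the time changes fixing $t$. There are finitely many such relations, so the powers are effectively ultimately periodic. Any delay is such a power followed by a delay shorter than $1$. ∎

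Number the components of $G^-$ by positive integers in topological order. The *rank* of an edge of $G^-$ is the sum of the numbers at its two ends. Start transitions and transitions with reinitializing events have rank $0$. Labels and tokens inherit the rank of their transition.

**Lemma 2.** *Assume RC. In an ordinary step, a parent of $b$ has either a smaller rank than $b$, or the same rank and the same phase.*

*Proof.* Ranks do not decrease along $G^-$. If they are equal, both transitions and the path between them lie in one component. If this component contains an asynchronous reset, RC makes both transitions fresh, and Definition 4 gives equal phases. Otherwise neither is fresh, and every reset on the path preserves $t-\theta$ modulo $1$. ∎

**Definition 5.** A *pattern* $S$ is a finite set of tokens together with a *current phase* $\gamma$. A *subpattern* is obtained by deleting tokens. Patterns related by a time change are *isomorphic*, and all sets of patterns below are closed under isomorphism.

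We write $S\Rightarrow S'$ if, for some step from the current phase of $S$ to that of $S'$, every token of $S'$ has a parent in $S$.

Suppose that a phase $\varphi\ne\gamma$ carries at least two tokens. Take an arc around $\varphi$ containing neither $\gamma$ nor another phase of $S$. A *$k$-spread* of $S$ at $\varphi$ is obtained in two moves:

1. Move the tokens at $\varphi$ to distinct phases of the arc. The moved tokens are their *heirs*.
2. At further distinct phases of the arc, add $k$ consecutive *blocks*, each containing one copy of each of these tokens. □

To encode a pattern, choose a finite set $\Phi$ containing the phases of its tokens, and cut the circle at a point outside $\Phi\cup\{\gamma\}$. List $\Phi$ in order. For each phase write its set of labels and whether it lies before, at or after $\gamma$. The resulting word is a *code*, and it determines the pattern up to isomorphism.

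A set of patterns is *regular* if its codes form a regular language. Changing $\Phi$ or the cut only inserts or deletes letters without tokens, rotates the word, and updates the comparisons with $\gamma$. Hence the patterns having some code in a given regular language form an effectively regular set.

**Lemma 3.** *If $D$ is regular, the following sets are effectively regular: its subpatterns; its successors by steps with given events; and the patterns that have, at some phase, $k$-spreads in $D$ for arbitrarily large $k$.*

*Proof.* The first claim is immediate. For the second, write both patterns and both current phases in one word. By Lemma 1, $S\Rightarrow S'$ is a first-order property of this word, and we project onto $S'$.

For the third, the factors that can replace a given letter in a spread form a regular language, also when block boundaries are marked. For states $p,p'$ of an automaton for $D$, we can therefore decide whether factors with arbitrarily many blocks lead from $p$ to $p'$. If so, add a transition from $p$ to $p'$ on that letter. Accept the runs using exactly one added transition. ∎

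## 5. Invariants and finite observers

**Definition 6.** An *invariant* is a set $D$ of patterns that contains the finite subsets of $T(\lambda)$ and is closed under subpatterns, under $\Rightarrow$, and under the following rule.

> **Merging.** If $S$ has $k$-spreads at $\varphi$ in $D$ for arbitrarily large $k$, then $S\in D$.

The least invariant is denoted by $K$. A set $U\subseteq X$ is *covered* by $D$ if there are $S\in D$ and $\tau\ge0$ such that every state of $U$ is unobservably reachable in time exactly $\tau$ from a token of $S$. □

**Proposition 1.** *From a regular invariant $D$ one can construct a sound finite observer all of whose outputs are covered by $D$.*

*Proof.* A *template* is a set of tokens with finitely many distinguished phases, called breakpoints, such that the set of labels is constant on each arc between consecutive breakpoints. The current phase is always a breakpoint. Starting from it, write the label sets as $A_0,B_0,\dots,A_n,B_n$, with $A_i$ at breakpoints and $B_i$ on arcs.

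The template is *admissible* if all its finite subsets belong to $D$. Equivalently, all words
$$w_k=A_0B_0^kA_1B_1^k\cdots A_nB_n^k$$
are codes of members of $D$, with the cut just before the current phase. This is decidable.

Let the code language of $D$ have $N$ residuals. We claim that if $n\ge2N$, an admissible template can be enlarged to an admissible one with one fewer breakpoint.

The language is closed under deleting letters, so its residuals decrease along $w_k$ and change fewer than $N$ times. Among the disjoint factors $B_{i-1}^kA_iB_i^k$, for $i=1,3,\dots,2N-1$, there is one along which the residual is constant. Fix an $i$ that works for infinitely many $k$, and put $B=B_{i-1}\cup A_i\cup B_i$.

For these $k$, the factor can be replaced by any word over its three letters. Closure under subpatterns then allows any word of singleton subsets of $B$. Repeated merging allows every power of $B$. We may therefore give the label set $B$ to the $i$-th breakpoint and both adjacent arcs, which proves the claim.

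The observer stores an admissible template containing $T(\sigma)$, with $n<2N$. Initially this is $T(\lambda)$. At an observed event it takes all tokens with a parent in the template. By Lemma 1 they form a computable template with at most one new breakpoint, the new current phase. This template is admissible because $D$ is closed under steps. The observer then applies the claim if necessary.

Take $d=1$, and keep for each breakpoint a clock started at that phase. The ticks reveal the position of the present time among the breakpoints. They also give the integer part of the time since the last event, which is needed only up to the periodicity of Lemma 1. Thus finitely many states suffice.

The output is the set of states unobservably reachable from the template in the elapsed time. It contains the estimate. Choosing one token for each output state shows that it is covered by $D$. ∎

**Proposition 2.** *Let $O$ be a sound finite observer. Every set covered by $K$ is contained in an output of $O$ on a feasible observation.*

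*Proof.* Let the *configuration* after $\sigma$ consist of the state of $O$, the phases at which its clocks were last started, and the phase $\gamma$ of $t_n$. It determines the response of $O$ to all further delays and events. For a configuration $\kappa$, let $T_\kappa$ be the union of the sets $T(\sigma)$ over all $\sigma$ leading to $\kappa$. Let $D$ consist of the finite subsets of the sets $T_\kappa$, with their current phases. We show that $D$ is an invariant.

It contains the initial patterns and is closed under subpatterns. It is closed under steps because words with the same configuration, extended by the same delay and event, again have the same configuration.

For merging, let $P$ consist of $0$, $\gamma$, the start phases of the clocks, and their translates by multiples of $1/d$. Then
$$|P|\le d(|Y|+2).$$
Let $\pi$ be a time change that commutes with translation by $1/d$ and fixes all times with phase in $P$. The observer receives the same inputs on $\sigma$ and on $\pi\sigma$, and ends in the same configuration. Since $T(\pi\sigma)=\pi T(\sigma)$, the set $T_\kappa$ is invariant under $\pi$. Such maps act transitively on each arc between consecutive points of $P$, so the label set of $T_\kappa$ is constant there.

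Suppose that $T_\kappa$ contains a $k$-spread of $S$ with $k>d(|Y|+2)$. One block lies within a single such arc. All its labels then occur together at any phase of that block, so $S\in D$.

Hence $K\subseteq D$. A nonempty set $U$ covered by $K$ is thus reached in some time $\tau$ from a single $T_\kappa$. All words leading to $\kappa$ give the same output after the delay $\tau$, and at least one of these observations is feasible. By soundness this output contains $U$. ∎

Consequently, the observer that Proposition 1 builds from $K$ is optimal. By (H), $K$ is regular for every TFA. The remaining task is to compute it.

**Example 2.** In Example 1, alternate $a$ and $b$ at increasing phases and finish with an $a$ at a further phase. This produces arbitrarily long alternations of tokens at $x_a$ and $x_b$. Merging puts two such tokens at one phase. An $f$ at that phase shows that $K$ covers $\{x_N,x_F\}$. Every sound finite observer therefore confuses these states, although the exact estimator never does. □

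## 6. Computation of the least invariant

Throughout this section RC holds. Fix a nonempty family $\mathcal F$ of sets of rank-$0$ labels. A *source* is a pattern whose labels all belong to one member of $\mathcal F$. Let $K[\mathcal F]$ be the least set containing the sources and closed under subpatterns, ordinary steps and merging.

By Lemma 3, we can check whether a regular set has these closure properties, in which case it contains $K[\mathcal F]$. We need a certificate for the reverse inclusion.

### 6.1 Iterating a relation on words

View a length-preserving relation $R$ on words as a language over pairs of letters. Call it *hereditary* if this language is closed under deleting letters. Write $\widehat R$ for its reflexive transitive closure, and compose relations from left to right. Union, composition and closure preserve heredity.

The next lemma combines Kleene's state elimination with (H). Related iteration problems are lossy tilings [17] and, for unordered tokens, sequential flows [18], [19].

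**Lemma 4.** *From an automaton for a hereditary relation $R$ one can compute an automaton for $\widehat R$.*

*Proof.* Let the alphabet be $\{1,\dots,m\}$. Given relations $C_1,\dots,C_m$, put
$$P^0_{ab}=\{(u,v):(au,bv)\in R\},\qquad R_j=P^{j-1}_{jj},\qquad P^j_{ab}=P^{j-1}_{ab}\cup\bigl(P^{j-1}_{aj}\circ C_j\circ P^{j-1}_{jb}\bigr).$$
Let $C$ consist of the identity and all $(au,bv)$ with $(u,v)\in P^m_{ab}$.

Suppose that $C_j=\widehat{R_j}$ on words of length $n$, for all $j$. On that length, $P^j_{ab}$ describes the nonempty $R$-paths from $au$ to $bv$ whose intermediate words begin with letters $\le j$. Hence $C=\widehat R$ on length $n+1$.

Consider finite trees labelled by pairs of regular relations and satisfying three decidable conditions:

- The first component at the root is $R$.
- An inner node has $m$ children, related to it as the pairs $(R_j,C_j)$ are related to $(R,C)$ above.
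- A leaf $(R',C')$ has a proper ancestor $(R'',C')$ with $R''\subseteq R'\subseteq C'$.

In such a tree every label $(R',C')$ satisfies $C'=\widehat{R'}$. This follows by induction on word length. At each length, treat the inner nodes first, using the preceding paragraph, and then the leaves, using their two inclusions.

Such a tree exists. Use the true closures as second components, and stop a branch when its first component contains that of a proper ancestor. Heredity gives $P^0_{ab}\subseteq R$. Thus the relation at every descendant is hereditary and contained in the closure of each ancestor's relation, which gives the leaf condition. By (H) every branch stops, and by König's lemma the tree is finite. It can therefore be found by enumeration. ∎

### 6.2 Certificates

Let $L=2\rho+2$, where $\rho$ is the largest rank. A *weighted pattern* assigns each token a weight in $\{0,\dots,L\}$, which is recorded in its codes. Its *measure* is
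$$\mu(S)=(n_L,\dots,n_1,s)\in\mathbb N^{L+1},$$
ordered lexicographically. Here $n_j$ counts the tokens of weight $j$, and $s$ counts the pairs of tokens sharing a phase. Let $n_j(S,\varphi)$ count the tokens of weight $j$ at phase $\varphi$.

**Definition 7.** An ordinary step $S\Rightarrow S'$ between weighted patterns is

- *still* if every token of $S'$ has a parent in $S$ at its own phase, and $n_j(S,\varphi)\le n_j(S',\varphi)$ for all $j$ and $\varphi$;
- a *descent* if, for some $h\ge1$, we have $n_j(S,\varphi)\le n_j(S',\varphi)$ for all $j\ge h$ and all $\varphi$, with at least one inequality strict.

In a *weighted spread*, the added copies have weight $0$ and all other tokens, including heirs, keep their weights.

A set $W$ of weighted patterns is *self-supporting* if every member is reached by zero or more still steps from a pattern $S^\circ$ satisfying one of the following conditions:

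1. $S^\circ$ is a source.
2. $S^\circ$ is obtained by a descent from a member of $W$.
3. At some phase, $S^\circ$ has weighted $k$-spreads in $W$ for arbitrarily large $k$. □

Reading a still step backwards does not increase $\mu$. Reading a descent backwards strictly decreases it, and so does passing to a weighted spread.

**Lemma 5.** *If $W$ is self-supporting, its underlying patterns belong to $K[\mathcal F]$. It is decidable whether a regular $W$ is self-supporting.*

*Proof.* The first claim follows by induction on $\mu$, since the members of $W$ used in conditions 2 and 3 have smaller measure.

For the second, the proof of Lemma 3 shows that the eligible patterns $S^\circ$ form an effectively regular set. Relate two codes if they encode the two sides of a still step with the same $\Phi$ and the same cut. This relation $R$ is effectively regular by Lemma 1. It is hereditary because stillness is a condition on each phase separately.

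All tokens in a chain of still steps lie at phases occupied in its last pattern. The whole chain can thus be encoded with one $\Phi$ and one cut, and it gives an $R$-path. Conversely, every $R$-path gives such a chain, since codes determine patterns up to isomorphism. By Lemma 4, self-support is an inclusion between computable regular sets. ∎

### 6.3 Existence of a certificate

Read backwards, a step can bring a token to an occupied phase. Separating the two tokens requires many copies of both, and these copies can cause further collisions. We now control this growth.

A *$k$-derivation* of $S$ is a sequence $S=S_0,S_1,\dots,S_n$, running backwards in time and ending in a source, together with maps $p_i:S_i\to S_{i+1}$. Each link is of one of two kinds:

- a *step link*, where $S_{i+1}\Rightarrow S_i$ by an ordinary step and $p_i$ chooses parents;
- a *spread link*, where $S_{i+1}$ contains a $k$-spread of $S_i$, and $p_i$ sends the moved tokens to their heirs and fixes the others.

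Every member of $K[\mathcal F]$ has a $k$-derivation for every $k$, because the patterns having one satisfy all the closure rules. For subpatterns, restrict the derivation. If at most one token remains at the phase of a spread, discard the copies; that link becomes an isomorphism and is removed.

Follow a token through the maps $p_i$. Its *exit time* is the index of the first link at which its rank drops, or $\infty$ if there is none. By Lemma 2, step links preserve its phase until then.

**Definition 8.** A derivation is *clean* if its tokens are divided into *main* tokens and *spares* so that:

1. Every spare is alone at its phase.
2. In a step link, $p_i$ is onto. A token of $S_{i+1}$ is a spare exactly when it is the image of a spare of the same rank, and then it has no other preimage.
3. In a spread link, $S_{i+1}$ is exactly the spread, and $p_i$ preserves the division. The added copies are spares, and no copy exits before the heir of the same token.

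In each pattern of a clean derivation, a main token of rank $r$ gets weight $2r+2$. A spare of rank $r$ gets weight $2r+1$ if it exits strictly before every main token of rank $r$ in that pattern, and weight $0$ otherwise. □

**Lemma 6.** *With these weights, a spread link is a weighted spread. A step link is still if no rank drops, and is a descent otherwise.*

*Proof.* In a spread link, the old tokens keep their exit times and hence their weights. The heirs are main by condition 1, so the copies get weight $0$ by condition 3.

If no rank drops in a step link, then $p_i$ is onto and preserves phases, ranks, the division and exit times. It therefore preserves weights, and the step is still.

Otherwise let $r$ be the largest rank from which a token drops. No token arrives at a rank $\ge r$, and weights at ranks above $r$ are unchanged. Tokens of rank below $r$ have weight at most $2r$.

If a main token of rank $r$ drops, take $h=2r+2$. If only spares of rank $r$ drop, they have weight $2r+1$, and the other tokens of rank $r$ keep their weights; take $h=2r+1$. In both cases every token of $S_{i+1}$ of weight $\ge h$ is the image of a token with the same weight and phase. Some token of $S_i$ of weight $h$ has an image of smaller weight. Hence the step is a descent. ∎

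**Lemma 7.** *For every $k\ge1$, every $S\in K[\mathcal F]$ has a clean $k$-derivation in which all tokens of $S$ are main.*

*Proof.* Take a $(kM+|Q|)$-derivation of $S$, where $M$ will be chosen below. Process its spread links from last to first. For each spread token, designate as its heir a token with least exit time among the old heir and the copies. Disregard the at most $|Q|$ blocks containing new heirs. At least $kM$ blocks remain, and none of their copies exits before the corresponding heir. Divide $kM$ of them into $k$ consecutive groups of $M$ blocks.

*Random selection.* Select all tokens of $S_0$ and declare them main. At every link, select the images of the selected tokens. At a spread link with at least two selected tokens at the spread phase, also select one copy of each such token in each group. Make all these choices independently and uniformly, and declare the chosen copies spares. They form $k$ consecutive blocks. The other spread links become isomorphisms. A spare becomes main when its rank drops.

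The process *fails*, and stops, if a spare keeps its rank and its image has the same phase as the image of another selected token. If it never fails, it produces a clean $k$-derivation.

*A bound independent of $M$.* Before a failure, the argument of Lemma 6 applies, with exit times taken from the large derivation. Consider the links at which a selected token drops in rank or spares are chosen. Each strictly decreases $\mu$ and adds at most $k|Q|$ tokens. The other links increase neither $\mu$ nor the number of tokens.

After the $j$-th such link, every entry of $\mu$ is at most $(|S|+jk|Q|)^2$. The decreasing sequences obeying these bounds form a finitely branching tree with no infinite branch. By König's lemma their lengths are bounded. Hence some $B$, independent of $M$ and of the large derivation, bounds both the number of chosen spares and the number of rank drops, including those at a failing link.

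*Probability of failure.* Let the $\nu$-th spare $b$ be chosen by the $\nu$-th of a sequence of independent uniform numbers in $\{1,\dots,M\}$. Fix all the other numbers. Run the process a second time, skipping the $\nu$-th number and leaving out $b$. This second process does not depend on the choice of $b$.

As long as $b$ keeps its rank and no failure has occurred, it is alone at its phase. It causes no further selection, so the two processes differ only by $b$.

Suppose that the first process fails at $b$. Spread links keep distinct phases distinct. By Lemma 2, another selected token must therefore drop in rank and land on the phase of $b$. This is one of the first $B$ rank drops of the second process, each of which has a fixed link and a fixed landing phase.

The $M$ candidates for $b$ start at distinct phases, and those that keep their rank stay at distinct phases. Each of these drops thus hits at most one candidate. Failure at $b$ has probability at most $B/M$, and the total probability of failure is at most $B^2/M$. Choose $M>B^2$. ∎

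**Proposition 3.** *The set $K[\mathcal F]$ is effectively regular.*

*Proof.* Let $W$ consist of the weighted patterns that are, for infinitely many $k$, the first term of a clean $k$-derivation with the weights of Definition 8. By Lemma 7, every member of $K[\mathcal F]$ underlies a member of $W$.

Restricting a clean derivation to a subpattern gives a clean derivation and preserves the order of exit times. Call a main token a *pivot* if it has least exit time among the main tokens of its rank. If the subpattern retains a pivot of every rank that has main tokens, its weights are unchanged.

*$W$ is regular.* Mark one pivot of each such rank. By the pigeonhole principle, every member of $W$ has a marking that works for infinitely many $k$. The codes of these marked patterns have boundedly many marked letters, and their set is closed under deleting unmarked letters.

Fix the sequence $u$ of marked letters. The codes with this sequence are exactly those words in their subword closure whose marked letters spell $u$. They form a regular language by (H). Take the finite union over $u$ and erase the marks.

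*$W$ is self-supporting.* Let $S\in W$. In each of its clean derivations, follow the initial step links without rank drops, reaching a pattern $S^\circ$. By Lemma 6 these links are still, and $|S^\circ|\le|S|$. There are finitely many weighted patterns of bounded size up to isomorphism. For infinitely many $k$, we therefore obtain the same $S^\circ$ and the same one of the following cases.

- The derivation ends at $S^\circ$, which is then a source.
- The next link is a descent. Its other end has at most $|S|$ tokens, so one such pattern occurs for infinitely many $k$ and belongs to $W$.
- The next link is a weighted $k$-spread at a fixed phase. For any $j$ and $k\ge j$, delete all but $j$ blocks. Only spares are removed, so we get a weighted $j$-spread with a clean $k$-derivation. One of the finitely many $j$-spreads occurs for infinitely many $k$ and belongs to $W$.

By Lemma 5, the underlying set of $W$ is exactly $K[\mathcal F]$.

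Now enumerate the regular sets of weighted patterns. Stop at one that is self-supporting and whose underlying set satisfies the closure rules defining $K[\mathcal F]$. Both tests are decidable by Lemmas 3 and 5. The search ends because $W$ passes them, and any set that passes has underlying set $K[\mathcal F]$. ∎

## 7. State estimation of TFA

### 7.1 State estimation under Assumption RC

**Algorithm 1: Construction of an optimal finite observer**

*Input:* a TFA $G$ satisfying RC.

1. Let the only member of $\mathcal F$ be the set of start transitions.
2. Compute $D=K[\mathcal F]$ by Proposition 3.
3. Add to $\mathcal F$ the label sets of the successors of $D$ by steps with reinitializing events. If $\mathcal F$ has grown, return to line 2.
4. Return the observer built from $D$ in Proposition 1.

**Theorem 1.** *For every TFA satisfying RC, Algorithm 1 terminates and returns an optimal finite observer. For such a TFA and disjoint sets $X_N,X_F$, it is decidable whether a finite diagnoser exists, and one can be constructed when it does.*

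*Proof.* Line 3 is effective by Lemma 3. The loop ends because there are finitely many label sets.

In a step with a reinitializing event, parenthood does not depend on the phase of the new token. Thus every source added in line 3 is a successor of a member of $D$, and $D\subseteq K$ holds throughout. At termination $D$ is closed under all steps, so it is an invariant and equals $K$. Optimality follows from Propositions 1 and 2.

We claim that a finite diagnoser exists if and only if $K$ covers no pair $\{x,x'\}$ with $x\in X_N$ and $x'\in X_F$. This condition involves only patterns with at most two tokens, so it is decidable by Lemma 1.

*(if)* No output of the optimal observer meets both sets. Output $1$ exactly when it meets $X_F$.

*(only if)* Replace the diagnoser's output $1$ by $X\setminus X_N$, and its output $0$ by $X\setminus X_F$. This gives a sound finite observer with no output meeting both sets. Apply Proposition 2. ∎

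### 7.2 State estimation with open or closed guards

Example 1 mixes equality guards with strict ones. Without such mixing, finite memory creates no new confusion. The closed case, which is the model of [1], is in the spirit of digitization [20].

**Theorem 2.** *Let $G$ be a TFA whose guards are all open in $\mathbb R_{\ge0}$, or whose guards and reset intervals are all closed. Without assuming RC, one can compute a sound finite observer each of whose outputs is contained in some exact estimate. This observer is optimal. A finite diagnoser exists if and only if no estimate meets both $X_N$ and $X_F$.*

*Proof.* Put $m=|X|$, and replace clock values by $\min(\theta,c)$. Let $V$ be the set of $m$-tuples of timed states that are all possible immediately after one common word $\sigma$. It is a computable union of regions of the product of $m$ copies of $G$, synchronized on observable events. Its topological closure $\overline V$ has two properties:

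- It is closed under taking a common step in all coordinates.
- Every tuple of discrete states unobservably reachable from $\overline V$ in a common delay is also reachable in this way from $V$.

With open guards, a run remains valid, with the same transition times and reset values, after a small change of its initial clock value. Its final clock value changes continuously. Both properties follow.

With closed intervals, each region of $V$ is reached along one path of the product. The tuples reached along a path form a finite union of projections of closed polyhedra, and hence a closed set. Thus $\overline V=V$, and both properties are immediate.

Let $D$ consist of the patterns for which every $m$-tuple of timed states represented by their tokens lies in $\overline V$. It is defined by a computable list of forbidden subpatterns with at most $m$ tokens, so it is effectively regular. It contains the initial patterns and is closed under steps by the first property. It is closed under merging because a time change brings the heirs of a spread arbitrarily close to their original phase, which differs from the current phase.

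Apply Proposition 1 to $D$. By the second property, every output is contained in an exact estimate. Optimality follows from the definition of soundness, and the diagnoser is obtained as in Theorem 1. ∎

### 7.3 Exact state estimation

The following variant of the undecidability results in [7], [8] shows that Theorem 1 has no analogue for exact observers.

**Theorem 3.** *It is undecidable whether a TFA satisfying RC has an exact finite observer.*

*Proof.* We reduce from boundedness of a deterministic two-counter machine started with empty counters.

As in Example 1, an initial unobservable transition from $x_0$ chooses a phase. The subsequent states are triples $(\ell,b_1,b_2)$, consisting of a control state and two initially zero bits, and each has a tick loop. The observable events are the transitions of the machine and one *probe* for each counter. None resets the clock. An event is *own* for a run when taken with guard $[0,0]$, and *foreign* when taken with guard $(0,1)$.

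Machine transitions update $\ell$. An own increment of counter $i$ sets $b_i=1$, and an own decrement sets $b_i=0$. Other events leave the bits unchanged. The run moves instead to a state $\mathit{err}$ on

- a machine transition that does not leave $\ell$;
- an own increment, or any zero test, of counter $i$ with $b_i=1$;
- an own decrement or own probe of counter $i$ with $b_i=0$.

The state $\mathit{err}$ has unguarded loops for all observable events. It also has unguarded unobservable transitions to every state except $x_0$. None of these resets the clock. The only asynchronous reset lies on no cycle, so RC holds.

Until $\mathit{err}$ enters the estimate, the observation describes the computation of the machine, and the value of counter $i$ is the number of phases with $b_i=1$. Afterwards the estimate is always $X\setminus\{x_0\}$.

Suppose that the counters are bounded. Before an error, $T(\sigma)$ is a template whose breakpoints are the current phase and the boundedly many phases with a nonzero bit. Storing this template as in Proposition 1, and using a constant output after an error, gives an exact finite observer.

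Suppose that counter $i$ is unbounded, and take any finite observer. Choose an error-free $\sigma$ after which this counter exceeds $d(|Y|+2)$. Some phase $\varphi$ with $b_i=1$ lies outside the set $P$ of Proposition 2. A small time change as in that proof gives a word $\pi\sigma$ with the same configuration, after which $b_i=0$ at $\varphi$. A probe at $\varphi$ puts $\mathit{err}$ in the estimate after $\pi\sigma$, but not after $\sigma$. The observer is therefore not exact. ∎

## 8. Conclusions and future work

For every one-clock timed automaton, the least invariant describes which sets of states a sound finite observer must confuse. We computed it under Assumption RC, obtaining an optimal finite observer and a decision procedure for finite diagnosers with no resource bounds. For open guards, and for closed guards and resets, we obtained these results without any assumption on cycles.

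Algorithm 1 enumerates certificates, and we give no complexity bound. The case that remains open mixes strict and non-strict constraints and violates RC. Propositions 1 and 2 still apply there, so it would suffice to compute the least invariant when hidden phases can be reordered indefinitely.
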